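\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}

\def\D{\Delta}
\def\la{\lambda}
\def\e{\varepsilon}
\def\La{\mathcal{L}}
\def\uu{\mathbf{u}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A finite precision barrier for the GLTR method]{On a sharp finite precision barrier for the generalized Lanczos trust-region method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Lanczos trust-region (GLTR) method imposes the trust-region constraint on coordinates in the Lanczos basis, which is not orthonormal in floating-point arithmetic. We determine how much accuracy this can cost. Let $k$ be the number of steps, $p$ the number of bits, and $\ell$ the logarithm of $kp$ times the condition number. First, for $p\gtrsim\ell+\log n$, the norm of the step has relative error $\mathcal{O}(\ell/p)$, and the rescaled step has objective error $\mathcal{O}(\ell^2/\min\{k,p\}^2)$. Second, both bounds are attained in correctly rounded binary arithmetic on polynomially conditioned problems, for $\log k\lesssim p\lesssim k$. Thus the $k^{-2}$ rate of Carmon and Duchi fails in finite precision. With $\mathcal{O}(\log k)$ bits, GLTR can return a step that has a tiny residual and misses the boundary by a fixed fraction of the radius, and no multiple of this step is nearly optimal. Third, one additional term in the secular equation restores the $k^{-2}$ rate with logarithmically many bits and without reorthogonalization.
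\end{abstract}
\maketitle

\section{Introduction}
We study the \emph{trust-region subproblem} (TRS)
\begin{equation}\label{trs}
\min_{\|\bm x\|\le\D}\Big\{f(\bm x)=\frac12\bm x^TA\bm x+\bm x^T\bm g\Big\},
\end{equation}
with a large symmetric $A\in\mathbb{R}^{n\times n}$, a vector $\bm g\ne\bm 0$ and a radius $\D>0$. It has to be solved at each iteration of a trust-region method \cite{CGT}.

The generalized Lanczos trust-region (GLTR) method of Gould \emph{et al.} \cite{GLRT} is a standard solver for \eqref{trs}. It runs $k$ Lanczos steps, computes the solution $\bm h_k$ of a tridiagonal TRS, and returns $\bm x_k=Q_k\bm h_k$, where $Q_k$ holds the Lanczos vectors. Linear convergence bounds were obtained by Zhang \emph{et al.} \cite{ZSL}, Gould and Simoncini \cite{GS} and Jia and Wang \cite{JW}, and were sharpened by Feng and Wu \cite{FW}. They become informative once $k$ exceeds the square root of the condition number. Before that point, and in particular in the nearly hard case, the relevant guarantee is the $k^{-2}$ bound of Carmon and Duchi \cite{CD}.

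These analyses use $Q_k^TQ_k=I$, which rounding errors destroy. For other Lanczos-based methods the loss is known to be benign. Bounds based on polynomial approximation over the spectral interval survive for linear systems \cite{Gr} and for matrix functions \cite{DK,MMS}, and logarithmically many bits suffice; see also \cite{Ch}. GLTR asks more of the basis, because it enforces $\|\bm h_k\|\le\D$ and relies on $\|\bm x_k\|=\|\bm h_k\|$. The implementation {\tt trlib} \cite{LKP} has a heuristic safeguard for the case that the reduced and the true objective values disagree. We are not aware of a published result that determines how large this disagreement can be.

In the following summary $p$ is the number of bits, and $\ell$ is logarithmic in $k$, $p$ and the condition number. Our contributions are:
\begin{itemize}
\item First, we prove that $\|\bm x_k\|^2-\|\bm h_k\|^2=\mathcal{O}(\D^2\ell/p)$, and that the rescaled step satisfies a bound of Carmon--Duchi type with $k$ \emph{replaced by} $\min\{k,p\}$ (Theorem \ref{upper}).
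\item Second, we prove that both bounds are \emph{attained} (Theorem \ref{lower}). Hence the error of GLTR can be of order $1/\log^2(1/\uu)$, where $\uu$ is the unit roundoff, even if $\uu$ is far below the reciprocal of the condition number. The example uses actual rounding to nearest, and not perturbations chosen within an error model.
\item Third, we remove the barrier by a \emph{corrected secular equation}, which costs $k$ additional inner products. For every TRS, the corrected step is feasible and attains the reduced optimal value up to a power of $\uu$ (Theorem \ref{cure}).
\end{itemize}

Section 2 collects the background. Section 3 proves the upper bounds, and Section 4 shows that they are sharp. Section 5 treats the corrected method, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $\bm e_i$ for the $i$-th coordinate vector. Transposes of complex vectors are taken without conjugation. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $\mathcal{O}(\cdot)$ are absolute, and $a\asymp b$ means $cb\le a\le Cb$.

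\section{Preliminaries}

\subsection{Solutions of the subproblem}
Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $A$, and let $\bm u_n$ be a unit eigenvector for $\alpha_n$. A feasible $\bm x_{opt}$ solves \eqref{trs} if and only if there is $\la_{opt}\ge0$ with \cite{CGT,MS}
\[
(A+\la_{opt}I)\bm x_{opt}=-\bm g,\quad \la_{opt}(\D-\|\bm x_{opt}\|)=0,\quad A+\la_{opt}I\succeq\bm O .
\]
Set
\[
\nu=\|A\|+\|\bm g\|/\D,\qquad \mu=\alpha_n+\la_{opt},\qquad \hat\kappa=\nu/\mu .
\]
The \emph{easy case} is $\mu>0$. The optimality conditions give
\begin{equation}\label{mu}
|\bm u_n^T\bm g|/\D\le\mu\le\nu .
\end{equation}
For indefinite $A$, the number $\hat\kappa$ is within a factor $2$ of the condition number $\kappa$ of $A+\la_{opt}I$. We use the Lagrangian and the dual function
\[
\La(\bm x,z)=f(\bm x)+\tfrac z2(\bm x^T\bm x-\D^2),\qquad d(z)=-\tfrac12\bm g^T(A+zI)^{-1}\bm g-\tfrac z2\D^2,
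\]
also for complex arguments. They satisfy
\begin{equation}\label{square}
\La(\bm x,z)-d(z)=\tfrac12\bm r^T(A+zI)^{-1}\bm r,\qquad \bm r=(A+zI)\bm x+\bm g .
\end{equation}

\subsection{The GLTR method in finite precision}
The Lanczos process starts from $\bm q_0=\bm 0$, $\gamma=\|\bm g\|$, $\bm q_1=\bm g/\gamma$, and computes
\begin{equation}\label{lan}
\begin{gathered}
\bm w\leftarrow A\bm q_j-\beta_{j-1}\bm q_{j-1},\qquad \delta_j=\bm q_j^T\bm w,\qquad \bm w\leftarrow\bm w-\delta_j\bm q_j,\\
\beta_j=\sqrt{\bm w^T\bm w},\qquad \bm q_{j+1}=\bm w/\beta_j .
\end{gathered}
\end{equation}
Each operation is rounded to nearest in binary arithmetic with a $p$-bit significand, without overflow or underflow, and $\uu=2^{-p}$. From now on these symbols denote the \emph{computed} quantities. Let $Q_k=[\bm q_1,\dots,\bm q_k]$, and let $T_k$ be the symmetric tridiagonal matrix with diagonal entries $\delta_j$ and off-diagonal entries $\beta_j$. We assume $\beta_1,\dots,\beta_{k-1}>0$. If $\beta_k=0$, then $\bm q_{k+1}$ is any unit vector.

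\begin{theorem}[Paige \cite{P76,P80}; see also \cite{MMS}]\label{paige}
There is $\e=\mathcal{O}(n^{3/2}\uu)$ such that, if $k^3\e\le c$, then
\begin{equation}\label{rel}
AQ_k=Q_kT_k+\beta_k\bm q_{k+1}\bm e_k^T+F_k,
\end{equation}
where each column of $F_k$ has norm at most $\e\|A\|$. Moreover,
\[
\big|\|\bm q_j\|^2-1\big|\le\e,\qquad \beta_j|\bm q_j^T\bm q_{j+1}|\le\e\|A\|,\qquad \|\bm g-\gamma\bm q_1\|\le\e\|\bm g\|,
\]
and $\|T_k\|,\beta_k\le2\|A\|$.
\end{theorem}

We assume $k^3\e\le c$ throughout, with $c$ sufficiently small. Sections 3 and 5 use only these relations. To isolate the effect of the Lanczos recurrence, we regard the subsequent operations with $T_k$ and $Q_k$ as exact.

Let $\theta_j$ be the smallest eigenvalue of $T_j$, and define
\begin{align*}
\bm h_k(z)&=-\gamma(T_k+zI)^{-1}\bm e_1, & \bm x_k(z)&=Q_k\bm h_k(z),\\
\rho_k(z)&=\beta_k\bm e_k^T\bm h_k(z), & d_k(z)&=\tfrac12\gamma\bm e_1^T\bm h_k(z)-\tfrac z2\D^2 .
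\end{align*}
By Cramer's rule,
\begin{equation}\label{rho}
|\rho_k(z)|=\gamma\beta_1\cdots\beta_k/|\det(T_k+zI)|,
\end{equation}
so $|\rho_k|$ is nonincreasing on $(-\theta_k,\infty)$. We put $\rho_0=\gamma$. GLTR solves
\[
\phi_k=\min_{\|\bm h\|\le\D}\Big\{\frac12\bm h^TT_k\bm h+\gamma\bm e_1^T\bm h\Big\}.
\]
Since $T_k$ is irreducible, the multiplier $\la_k\ge0$ of this problem exceeds $-\theta_k$ \cite{GLRT}. The minimizer is $\bm h_k=\bm h_k(\la_k)$, and the step is $\bm x_k=Q_k\bm h_k$. Also $d_k(\la)\le d_k(\la_k)=\phi_k$ for all $\la\ge0$ with $\la>-\theta_k$.

As $\bm x_k$ need not be feasible, we also consider the \emph{rescaled step} $\bar{\bm x}_k$. It equals $\bm x_k$ if $\la_k=0$ and $\|\bm x_k\|\le\D$, and $\D\bm x_k/\|\bm x_k\|$ otherwise.

\subsection{Some existing results}
In exact arithmetic GLTR has the following guarantee.

\begin{theorem}[{\cite[Theorem 1]{CD}}]
If there are no rounding errors, then
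\begin{equation}\label{cd}
f(\bm x_k)-f(\bm x_{opt})\le\frac{(\alpha_1-\alpha_n)\D^2}{(k-\frac12)^2}\Big(4+\frac18\ln^2\frac{4\|\bm g\|^2}{(\bm u_n^T\bm g)^2}\Big).
\end{equation}
\end{theorem}

We also need the estimate behind the second residual bound of Feng and Wu \cite[Theorem 3.1]{FW}. If $T_k+\la I\succ\bm O$ has condition number at most $\kappa'$, then
\begin{equation}\label{fw}
|\rho_k(\la)|\le2\beta_k\|\bm h_k(\la)\|\Big(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\Big)^{k-1}.
\end{equation}
Its proof uses only that $T_k$ is tridiagonal, so it applies to the computed matrix.

\section{Upper bounds on $\|\bm x_k\|^2-\|\bm h_k\|^2$ and $f(\bar{\bm x}_k)-f(\bm x_{opt})$}
In the lemmas and proofs of this section we scale the problem so that $\nu=\D=1$. Then $\|T_k\|,\beta_k,\gamma\le2$, $\la_{opt}\le1$ and $\la_k\le4$. Let $U$ be the strictly upper triangular part of $Q_k^TQ_k$, which need not be small, and set
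\[
\bm c_{k+1}=Q_k^T\bm q_{k+1},\qquad W(z)=\bm q_{k+1}^T\bm x_k(z)=\bm c_{k+1}^T\bm h_k(z).
\]
We begin with four lemmas. Identity \eqref{id3} below is due to Paige \cite{P80}.

\begin{lemma}\label{ident}
We have
\begin{align}
Q_k^TQ_k&=I+U+U^T+\mathcal{O}(\e),\label{id1}\\
Q_k^TAQ_k&=T_k+T_kU+U^TT_k+\mathcal{O}(k\e),\label{id2}\\
T_kU-UT_k&=\beta_k\bm c_{k+1}\bm e_k^T+\mathcal{O}(k\e).\label{id3}
\end{align}
\end{lemma}
\begin{proof}
Equation \eqref{id1} is immediate. For $i<j\le k$, column $i$ of \eqref{rel} gives $\bm q_j^TA\bm q_i=(T_kQ_k^TQ_k)_{ij}+\mathcal{O}(\e)$, and $(T_kU^T)_{ij}=(U^TT_k)_{ij}=0$. On the diagonal, $\bm q_i^TA\bm q_i=\delta_i+\mathcal{O}(\e)$ and $(T_kU)_{ii}=\beta_{i-1}\bm q_{i-1}^T\bm q_i=\mathcal{O}(\e)$. By symmetry, \eqref{id2} holds with entrywise error $\mathcal{O}(\e)$. Multiplying \eqref{rel} by $Q_k^T$ and comparing with \eqref{id2} gives \eqref{id3}.
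\end{proof}

The next lemma shows that the Lagrangian is unaffected by the loss of orthogonality, while the norm is affected. Equation \eqref{lag} is a Lanczos counterpart of the stable energy identity of Strako\v{s} and Tich\'y \cite{ST} for conjugate gradients.

\begin{lemma}\label{shift}
Let $z\in\mathbb{C}$, let $S=T_k+zI$ be nonsingular, and write $\bm h=\bm h_k(z)$. Then
\begin{align}
(A+zI)\bm x_k(z)+\bm g&=\rho_k(z)\bm q_{k+1}+\mathcal{O}\big(k\e(1+|z|)\|\bm h\|\big),\label{res}\\
\La(\bm x_k(z),z)&=d_k(z)+\mathcal{O}\big(k\e(1+|z|)\|\bm h\|^2\big).\label{lag}
\end{align}
If $z$ is real, then
\begin{equation}\label{norm}
\|\bm x_k(z)\|^2=\|\bm h\|^2-2\rho_k(z)W'(z)+\mathcal{O}\big(k\e(1+\|S^{-1}\|)\|\bm h\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Since $S\bm h=-\gamma\bm e_1$, we have $\gamma\le(2+|z|)\|\bm h\|$, so $\bm g$ may be replaced by $\gamma\bm q_1$ within the stated errors. Then \eqref{res} follows from \eqref{rel}. Up to the error in \eqref{lag}, equations \eqref{id1} and \eqref{id2} give
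\begin{align*}
\tfrac12\bm x_k(z)^T(A+zI)\bm x_k(z)&=\tfrac12\bm h^TS\bm h+\bm h^TSU\bm h=-\tfrac12\gamma\bm e_1^T\bm h-\gamma\bm e_1^TU\bm h,\\
\gamma\bm q_1^T\bm x_k(z)&=\gamma\bm e_1^T\bm h+\gamma\bm e_1^TU\bm h .
\end{align*}
Their sum yields \eqref{lag}. Finally, put $\bm v=S^{-1}\bm h=-\bm h_k'(z)$. As $US\bm h=-\gamma U\bm e_1=\bm 0$, equation \eqref{id3} gives
\[
\bm h^TU\bm h=\bm v^T(SU-US)\bm h=-\rho_k(z)W'(z)+\mathcal{O}(k\e\|\bm v\|\|\bm h\|).
\]
With \eqref{id1}, this proves \eqref{norm}.
\end{proof}

Combining \eqref{square}, \eqref{res} and \eqref{lag}, we get for $|z|\le C$ that
\begin{equation}\label{gap}
2\big(d_k(z)-d(z)\big)=\rho_k(z)^2\Psi(z)+\mathcal{O}\big(k\e\|\bm h_k(z)\|^2(1+\|(A+zI)^{-1}\|)\big),
\end{equation}
where $\Psi(z)=\bm q_{k+1}^T(A+zI)^{-1}\bm q_{k+1}$.

\begin{lemma}\label{curv}
Let $\tau=C_1k\e$ with a sufficiently large absolute constant $C_1$, and put $\theta_0=\infty$. Let $j\le k$ be the largest index with $\theta_{j-1}-\theta_j\ge4\tau$, and let
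\[
\bm p_k=Q_j\big(T_j-(\theta_j+2\tau)I\big)^{-1}\bm e_j .
\]
Then $\bm p_k^TA\bm p_k<(\theta_k+4k\tau)\|\bm p_k\|^2$. In particular, $\alpha_n\le\theta_k+Ck^2\e$.
\end{lemma}
\begin{proof}
Put $\sigma=\theta_j+2\tau$, $\bm y=(T_j-\sigma I)^{-1}\bm e_j$ and
\[
R(s)=\bm e_j^T(T_j-sI)^{-1}\bm e_j=\det(T_{j-1}-sI)/\det(T_j-sI).
\]
Since $\theta_j<\sigma<\theta_{j-1}$, we have $R(\sigma)<0$. The $i$-th smallest eigenvalue of $T_j$ is at most that of $T_{j-1}$, and it exceeds $\sigma$ for $i\ge2$. Hence
\[
\frac{\|\bm y\|^2}{R(\sigma)}=\frac{R'(\sigma)}{R(\sigma)}\ge\frac1{\theta_j-\sigma}-\frac1{\theta_{j-1}-\sigma}\ge-\frac1\tau,
\]
that is, $R(\sigma)\le-\tau\|\bm y\|^2$. Apply Lemma \ref{ident} at step $j$. The last row of $U$ vanishes, so
\[
\bm p_k^T(A-\sigma I)\bm p_k=R(\sigma)+2\bm e_j^TU\bm y+\mathcal{O}(k\e\|\bm y\|^2)<0 .
\]
By the choice of $j$, we have $\sigma\le\theta_k+4k\tau$.
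\end{proof}

For the rest of this section the TRS is in the easy case, and we use the parameters
\begin{equation}\label{par}
P=\ln(1/\e),\qquad \Lambda=k\hat\kappa P,\qquad \ell=\ln\Lambda .
\end{equation}
Note that $P\asymp p$ when $p\ge C\ln(2n)$. We assume $P\ge C_0\ell$ with a large absolute constant $C_0$. Then $\e\le\Lambda^{-C_0}$ and $\Lambda\ge P\ge C_0$. We abbreviate
\[
V=\|\bm x_k\|^2-\|\bm h_k\|^2,\qquad \bar\rho=\rho_k(\la_k),\qquad \mu_k=\theta_k+\la_k .
\]

\begin{lemma}\label{cert}
{\rm (i)} We have $\mu_k\ge\Lambda^{-2}$.

{\rm (ii)} Let $\Lambda^{-6}\le t\le2$ and $|\rho_k(\la_k+t)|\le\Lambda^{-14}$, and put $\tilde\la=\la_k+2t$. Then
\begin{gather*}
\la_{opt}\le\la_k+t,\qquad |d_k(\tilde\la)-d(\tilde\la)|\le t,\qquad \phi_k-f(\bm x_{opt})\le2t,\\
\bar\rho^{\,2}\Psi(\tilde\la)\le Ct(1+|V|).
\end{gather*}
\end{lemma}
\begin{proof}
We first show that if $\la_{opt}\ge\la_k+\delta$ with $\Lambda^{-6}\le\delta\le2$, then
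\begin{equation}\label{claim}
|\rho_j(\la_{opt})|\ge c\,\delta\min\{\delta,\mu\}/\sqrt k,\qquad j=0,1,\dots,k .
\end{equation}
Here $\|\bm x_{opt}\|=1$, so $\|\bm g\|\ge\mu$, which settles $j=0$. Let $j\ge1$. A diagonal sign change makes the off-diagonal entries of $T_k$ negative, and the Neumann series then shows $\|\bm h_j(\la_{opt})\|\le\|\bm h_k(\la_{opt})\|$. The spectrum of $T_k+\la_kI$ lies in $(0,6]$, so $\|\bm h_k(\la_{opt})\|\le6/(6+\delta)\le1-\delta/8$. By \eqref{res} and \eqref{norm} at step $j$,
\begin{align*}
\|\bm x_j(\la_{opt})-\bm x_{opt}\|&\le C(|\rho_j(\la_{opt})|+k\e)/\mu,\\
\|\bm x_j(\la_{opt})\|^2-\|\bm h_j(\la_{opt})\|^2&\le C(\sqrt k|\rho_j(\la_{opt})|+k\e)/\delta .
\end{align*}
Thus $\delta/8\le C(\sqrt k|\rho_j(\la_{opt})|+k\e)/\min\{\delta,\mu\}$, and \eqref{claim} follows.

(i) If $\la_{opt}<\la_k+\mu/2$, Lemma \ref{curv} gives $\mu_k\ge\mu/4$. Otherwise \eqref{claim} holds with $\delta=\mu/2$. Let $\bm y$ be a unit eigenvector of $T_k$ for $\theta_k$. From $\|\bm h_k\|\le1$ we get $\gamma|y_1|\le\mu_k$. The three-term recurrence and \eqref{rho} give, for $0\le j<k$,
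\[
|y_{j+1}|=\frac{\gamma|y_1|}{|\rho_j(-\theta_k)|}\le\frac{\mu_k}{|\rho_j(\la_{opt})|}\le\frac{C\sqrt k\,\mu_k}{\mu^2}.
\]
Hence $\mu_k\ge c\mu^2/k\ge\Lambda^{-2}$.

(ii) If $\la_{opt}>\la_k+t$, then \eqref{claim} and the monotonicity of $|\rho_k|$ contradict the hypothesis. So $\la_{opt}\le\la_k+t$, and $\tilde A=A+\tilde\la I\succeq tI$. Now \eqref{gap} gives $|d_k(\tilde\la)-d(\tilde\la)|\le C(\Lambda^{-28}+k\e)/t\le t$. Since $d_k'\ge-\frac12$, we obtain
\[
\phi_k\le d_k(\tilde\la)+t\le d(\tilde\la)+2t\le f(\bm x_{opt})+2t .
\]
By \eqref{lag}, $\La(\bm x_k,\tilde\la)\le\phi_k+t|V|+Ck\e$. Therefore \eqref{square} yields
\[
\|\tilde A^{-1/2}(\tilde A\bm x_k+\bm g)\|^2\le Ct(1+|V|).
\]
The last assertion follows, because $\tilde A\bm x_k+\bm g=\bar\rho\,\bm q_{k+1}+2t\bm x_k+\mathcal{O}(k\e)$ and $\|\tilde A^{-1/2}\bm x_k\|^2\le(1+|V|)/t$.
\end{proof}

We can now prove the upper bounds. The idea is to compare two scales. The function $W$ has no significant poles within a certain distance $R$ of $\la_k$, and Harnack's inequality shows that GLTR has already converged on the smaller scale $R\ell^2/P^2$.

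\begin{theorem}\label{upper}
There is an absolute constant $C_0$ such that, for every TRS in the easy case with $P\ge C_0\ell$,
\begin{align}
\big|\|\bm x_k\|^2-\|\bm h_k\|^2\big|&\le C\D^2\,\frac{\ell}{P},\label{u1}\\
\phi_k-f(\bm x_{opt})&\le C\nu\D^2\,\frac{\ell^2}{k^2},\label{u2}\\
f(\bar{\bm x}_k)-f(\bm x_{opt})&\le C\nu\D^2\,\frac{\ell^2}{\min\{k,P\}^2}.\label{u3}
\end{align}
\end{theorem}
\begin{proof}
By \eqref{norm} and Lemma \ref{cert}(i),
\begin{equation}\label{V}
V=-2\bar\rho\,W'(\la_k)+\mathcal{O}(\Lambda^3\e).
\end{equation}
Since $|W'(\la_k)|\le C\sqrt k\Lambda^2$, bound \eqref{u1} holds if $|\bar\rho|\le\Lambda^{-4}$. So assume $|\bar\rho|>\Lambda^{-4}$. Let $R\in(0,6]$ solve $|\rho_k(\la_k+R)|=\sqrt\e$, and put $R=6$ if there is no solution. By \eqref{rho}, $|\rho_k(\la_k+R)|\ge|\bar\rho|e^{-kR/\mu_k}$, and so $R\ge\mu_k/k\ge\Lambda^{-3}$.

First, we bound the nearby poles of $W$. Let $a_1,\dots,a_k\in(0,6]$ be the eigenvalues of $T_k+\la_kI$, and let $\bm y$ be a unit eigenvector for some $a_i\le R$. As $|a_j-a_i|\le a_j+R$, the residue of $\rho_k$ at $\la_k-a_i$ has modulus
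\[
\gamma\beta_k|y_1y_k|=|\rho_k(\la_k+R)|\,\frac{\prod_j(a_j+R)}{\prod_{j\ne i}|a_j-a_i|}\ge R\sqrt\e .
\]
From \eqref{id3} we have $\beta_k|y_k\,\bm c_{k+1}^T\bm y|\le Ck\e$. Hence the residue of $W$ there has modulus $\gamma|y_1\,\bm c_{k+1}^T\bm y|\le Ck\sqrt\e/R$. Let $W_0$ be the sum of the partial fractions of $W$ with $a_i\le R$. Then $|W_0'(\la_k)|\le\Lambda^{C}\sqrt\e$. If $R=6$, then $W=W_0$ and \eqref{u1} follows. So assume $|\rho_k(\la_k+R)|=\sqrt\e$.

Second, we find an admissible $t$ for Lemma \ref{cert}(ii). Put $\eta=40\ell/P\le\frac14$ and $\sigma=\eta\sqrt R$, so that $\Lambda^{-5}\le\sigma^2\le1$. If $\operatorname{Re}w>\sigma$, then $w^2$ has distance at least $\sigma^2$ from $(-\infty,0]$, and therefore $|\rho_k(\la_k+w^2)|\le4/\sigma^2$. By \eqref{rho}, $\rho_k$ has no zeros. Thus
\[
H(w)=\ln\frac{4}{\sigma^2|\rho_k(\la_k+w^2)|}
\]
is nonnegative and harmonic in this half-plane, and $H(\sqrt R)\ge P/2$. By Harnack's inequality for a half-plane, $H(\sigma+x)/x$ is nonincreasing in $x>0$. So $H(w_1)\ge\eta P/2=20\ell$ at $w_1=\sigma+\eta(\sqrt R-\sigma)\le2\sigma$. With
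\[
t=4\eta^2R\le R/4
\]
we get $|\rho_k(\la_k+t)|\le4\Lambda^5\Lambda^{-20}\le\Lambda^{-14}$, and Lemma \ref{cert}(ii) applies. Put
\[
\tilde A=A+\tilde\la I\succ\bm O,\qquad \tilde{\bm x}=-\tilde A^{-1}\bm g,\qquad E=\bar\rho^{\,2}\Psi(\tilde\la)\le C\eta^2R(1+|V|).
\]
Both $\tilde{\bm x}$ and $\bm h_k(\tilde\la)$ have norm at most $1$.

Third, we bound $W$ on the circle $z=\tilde\la+s$, $|s|=R$. Let $\chi=\frac12|1+s/R|>0$. Then $|a+s|\ge\chi(a+R)$ for all $a\ge0$, and hence
\[
\|\bm h_k(z)\|\le1/\chi,\qquad \|(A+zI)^{-1}\|\le1/(\chi R),\qquad |\bar\rho^{\,2}\Psi(z)|\le E/\chi .
\]
Also $d(z)-d(\tilde\la)=\frac s2\big(\tilde{\bm x}^T\tilde A(\tilde A+sI)^{-1}\tilde{\bm x}-1\big)$ has modulus at most $R/\chi$, and the same holds for $d_k$. So \eqref{gap} gives $|\rho_k(z)^2\Psi(z)|\le CR/\chi^3$. Taking the geometric mean,
\[
|\bar\rho\,\rho_k(z)\Psi(z)|\le C\sqrt{ER}/\chi^2 .
\]
By \eqref{res},
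\[
W(z)-\bm q_{k+1}^T\tilde{\bm x}=-s\,\bm q_{k+1}^T(\tilde A+sI)^{-1}\tilde{\bm x}+\rho_k(z)\Psi(z)+\mathcal{O}\big(k\e/(\chi^2R)\big).
\]
After multiplication by $\bar\rho$, the first term on the right has modulus at most $R\sqrt E\,\max_{a\ge0}\sqrt a/|a+s|\le\sqrt{ER}/\chi$. Moreover, $|W_0(z)|\le\Lambda^C\sqrt\e/\chi$. Consequently
\[
(1+s/R)^2\,\bar\rho\,\big(W(z)-W_0(z)-\bm q_{k+1}^T\tilde{\bm x}\big)
\]
is bounded by $C\sqrt{ER}+\Lambda^C\sqrt\e$ on the circle. It is analytic in $|s|\le R$, so the bound holds inside as well. The point $\la_k$ corresponds to $s=-2t\in[-R/2,0]$. Cauchy's estimate on the disc of radius $R/4$ about this point and \eqref{V} give
\[
|V|\le C\sqrt{E/R}+\Lambda^C\sqrt\e\le C\eta\sqrt{1+|V|}.
\]
This proves \eqref{u1}.

Finally, \eqref{u2} and \eqref{u3} are trivial if $50\ell>k$. Otherwise take $t=(50\ell/k)^2\le1$. By \eqref{fw} with $\kappa'=7/t$, we have $|\rho_k(\la_k+t)|\le\Lambda^{-14}$. Lemma \ref{cert}(ii) gives \eqref{u2}, and also $|\bar\rho|\le C\ell/k$. For large $C_0$ we have $|V|\le\frac12$, so $\bar{\bm x}_k=(1+\varsigma)\bm x_k$ with $|\varsigma|\le C|V|$. By \eqref{res} and \eqref{lag},
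\[
f(\bar{\bm x}_k)=\La(\bar{\bm x}_k,\la_k)\le\phi_k+C(|\varsigma\bar\rho|+\varsigma^2+k\e),
\]
and \eqref{u3} follows.
\end{proof}

\begin{remark}
By \eqref{u2}, the reduced optimal value converges at the rate of \eqref{cd}. The term $\ell^2/P^2$ in \eqref{u3} is caused only by the norm of $Q_k\bm h_k$. It decreases very slowly with $\uu$, and we show next that it cannot be improved.
\end{remark}

\section{On the sharpness of the upper bounds}
In this section, inner products in \eqref{lan} are accumulated in order of increasing index.

\begin{theorem}\label{lower}
There are absolute constants $c,C,p_0,m_0$ with the following property. Let $p\ge p_0$, let $m$ be a power of two with $m_0\le m\le2^{cp}$, and fix either sign. Then there is a TRS with a floating-point matrix $A$ of order $k\asymp mp$, $\bm g=\bm e_1$ and $\|A\|\asymp\D\asymp1$, such that
\begin{equation}\label{l0}
|\bm u_n^T\bm g|\ge k^{-C},\qquad \hat\kappa\le k^C,
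\end{equation}
and such that the $k$-th GLTR step in $p$-bit arithmetic satisfies $\|\bm h_k\|=\D$ and
\begin{gather}
\pm\big(\|\bm x_k\|^2-\D^2\big)\ge c\,\frac{\ln k}{p},\qquad \|(A+\la_kI)\bm x_k+\bm g\|\le\frac C{m^2},\label{l1}\\
f(s\bm x_k)-f(\bm x_{opt})\ge c\,\frac{\ln^2k}{p^2}\quad\text{for all $s\in\mathbb{R}$ with }\|s\bm x_k\|\le\D .\label{l2}
\end{gather}
\end{theorem}

We first design the matrix that the Lanczos process should produce, and then construct an $A$ for which it does so. A small leading block has an eigenvalue close to the bottom of the spectrum. A long layered block, modelled on the quarter-wave stack of optics, slowly amplifies one rounding error into a second copy of the corresponding eigenvector.

\subsection{A layered tridiagonal matrix}
We fix a small constant $c_1$, on which the constants in the estimates below do not depend. We then take $m_0,p_0$ large and the exponent in $m\le2^{cp}$ small. Thus $k$ is large, and $\uu$ is smaller than every negative power of $k$ that occurs.

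Let $\eta=\ln(mp)/p\le1$, let $\omega$ be the largest power of two not exceeding $(mp)^{-7}$, and let $\zeta=\pm\uu\omega/16$. Put $G_0=1$, and let $G_i/G_{i-1}$ be $2$ for odd $i$ and $2\sqrt{1+\eta}$ for even $i$. Choose an odd $N$ such that
\begin{equation}\label{a}
a:=\sqrt m\,|\zeta|\,G_{N-1}\in[\tfrac16c_1\sqrt\eta,\;c_1\sqrt\eta],
\end{equation}
and set $k=Nm+4$. Then $p/2\le N\le2p$, $\eta N\ge1$ and $(1+\eta)^{N/2}\le mp$.

For $0\le r<Nm$ we call $i=\lfloor r/m\rfloor$ the \emph{layer} of $r$, and define the weight
\[
\Gamma_r=(1+\eta)^{\lfloor i/2\rfloor}\ \text{ for even } i,\qquad \Gamma_r=\tfrac14(1+\eta)^{\lfloor i/2\rfloor}\ \text{ for odd } i .
\]
Let $\Gamma_{-1}=\Gamma_{Nm}=0$ and $M_r=\frac12(\Gamma_{r-1}+\Gamma_r)$. With $x_*=2\cos\frac\pi{2m}$, set
\[
\bar b_1=m^{-2},\quad \bar b_2=\sqrt{x_*^2-\bar b_1^2},\quad \bar b_3=\omega,\quad \bar b_{r+4}=\frac{\Gamma_r}{\sqrt{M_rM_{r+1}}}\in[0.4,1.5].
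\]
Let $\bar T\in\mathbb{R}^{k\times k}$ be symmetric tridiagonal with zero diagonal and off-diagonal entries $\bar b_j$. Deleting $\bar b_3$ leaves $T^\circ=K\oplus J$, where $K$ acts on the indices $1,2,3$ and $J$ on $4,\dots,k$. Vectors on either index set are padded with zeros. The eigenvalues of $K$ are $0$ and $\pm x_*$, and the latter have the unit eigenvectors
\[
\bm v_\pm=(\bar b_1/x_*,\,\pm1,\,\bar b_2/x_*)^T/\sqrt2 .
\]

We write $G(j)=G_i$ if $j-4$ lies in layer $i$, $G(j)=1$ for $j<4$, and $G(k)=G_{N-1}$. For $5\le s\le j\le k$, define polynomials $\Pi_{j,s}$ by $\Pi_{s,s}=0$, $\bar b_s\Pi_{s+1,s}=1$ and
\[
\bar b_j\Pi_{j+1,s}(x)=x\Pi_{j,s}(x)-\bar b_{j-1}\Pi_{j-1,s}(x),\qquad s<j<k .
\]

\begin{lemma}\label{layer}
{\rm (i)} We have $\|J\|=2$, and $J\bm\psi=2\bm\psi$ for a positive unit vector $\bm\psi$ with $\psi_4\ge c/k$ and $\psi_k^2\asymp\eta/m$. The other eigenvalues of $J$ are at most $2-ck^{-3}$. With $L=m/\eta\le k$,
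\[
\bm e_k^T\big((2+L^{-2})I-J\big)^{-1}\bm e_k\le CL .
\]

{\rm (ii)} For $|x|\le2$ we have $|\Pi_{j,s}(x)|\le Ck\,G(j)/G(s)$.

{\rm (iii)} There is $\bm z=(z_4,\dots,z_k)^T$ with $|z_j|\le CG(j)$, $z_k=0$ and
\[
(x_*I-J)\bm z=w_*\bm e_k,\qquad |w_*|\asymp G(k)/m,\qquad \Pi_{j,5}(x_*)=-z_j+\mathcal{O}(m).
\]
\end{lemma}
\begin{proof}
We use the substitution $y_{r+4}=\sqrt{M_r}\,v_r$. It gives
\[
\bm y^T(2I\mp J)\bm y=\sum_r\Gamma_r(v_{r+1}\mp v_r)^2 .
\]

(i) Hence $\|J\|=2$, and $\bm\psi$ corresponds to constant $v$. The bounds on its entries follow from $\sum M_r\asymp M_{Nm}\,m/\eta\le Ck^2$. If $\bm y\perp\bm\psi$, then $v$ changes sign, so
\[
\|\bm y\|^2\le\Big(\sum M_r\Big)\Big(\sum\Gamma_r^{-1}\Big)\,\bm y^T(2I-J)\bm y\le Ck^3\,\bm y^T(2I-J)\bm y .
\]
On the last $\lfloor L\rfloor$ indices all weights are comparable. With sums taken over these indices, $v_{Nm}^2\le CL^{-1}\sum v_r^2+CL\sum(v_{r+1}-v_r)^2$. So $y_k^2\le CL\,\bm y^T((2+L^{-2})I-J)\bm y$ for every $\bm y$, which is the last assertion.

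(ii) By continuity we may take $x=2\cos\vartheta$ with $0<\vartheta<\pi$. The recurrence at the index $r+4$ says that the two expressions in
\[
I_r=\Gamma_r\,\frac{v_{r+1}-v_r\cos\vartheta}{\sin\vartheta}=\Gamma_{r-1}\,\frac{v_r\cos\vartheta-v_{r-1}}{\sin\vartheta}
\]
agree. Within a layer of weight $\Gamma$, the pair $(\sqrt\Gamma v_r,\,I_r/\sqrt\Gamma)$ therefore rotates by $\vartheta$ in each step. On entering layer $i$, one component is multiplied and the other is divided by $G_i/G_{i-1}$. For $y_j=\Pi_{j,s}(x)$ the pair starts at $(0,\mathcal{O}(1/\sin\vartheta))$, so its length is at most $CG(j)/(G(s)\sin\vartheta)$. Each rotation increases the modulus of the first component by at most $\sin\vartheta$ times this length. Summing over at most $k$ steps proves (ii).

(iii) For $\vartheta=\pi/(2m)$, each layer rotates the pair by a right angle. Let $\bm z$ and $\bm z'$ be the solutions that start from $(1,0)$ and $(0,1)$ at $r=0$. The pair of $\bm z$ lies on the second axis whenever the weight drops, and on the first axis whenever it rises. So it has length $G_i$ in layer $i$, while the pair of $\bm z'$ has length $1/G_i$. Since $I_0=0$, the vector $\bm z$ also satisfies the first row of $J\bm z=x_*\bm z$. Since $N$ is odd, $z_k=0$, and $w_*=-\bar b_{k-1}z_{k-1}$ has modulus $\sqrt2\,G(k)\sin\vartheta$. Finally $\Pi_{j,5}(x_*)=-z_j+z_j'\cot\vartheta$, because both sides agree at $j=5,6$.
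\end{proof}

\subsection{The computed Lanczos vectors}
On a Jacobi matrix with starting vector $\bm e_1$, the Lanczos process makes no rounding errors \cite{SiT}. We add one tiny entry, whose effect is absorbed by rounding on one side of the diagonal only. Absorption is also used in the two-dimensional examples of \cite{Sin}. The recurrence \eqref{wave} for inner products goes back to Paige \cite{P76} and Simon \cite{Sim}. Let $D={\rm diag}(1,-1,1,\dots)$ and
\[
U^\circ=-\frac{\zeta}{\sqrt2}\big(\bm v_+\bm z^T+\bm v_-(D\bm z)^T\big),\qquad\text{so that}\quad \|U^\circ\|\le Ca .
\]

\begin{lemma}\label{run}
There is a symmetric tridiagonal $B$ with zero diagonal and floating-point off-diagonal entries $b_j\in(0,2]$, such that \eqref{lan} applied to
\[
A=B+\zeta(\bm e_2\bm e_5^T+\bm e_5\bm e_2^T),\qquad \bm g=\bm e_1,
\]
yields $\delta_j=0$, $DUD=U$ and
\[
\|T_k-\bar T\|\le C\sqrt\uu,\qquad \|U-U^\circ\|\le Ck^{-4},\qquad \beta_k\le C(|\zeta w_*|+k^{-4}).
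\]
\end{lemma}
\begin{proof}
The matrix $A$ only couples indices of opposite parity. So $\bm q_j$ is supported on indices with the parity of $j$, which gives $\delta_j=0$ and $DUD=U$ exactly. Put $\sigma_j=|\zeta|G(j)$, and call step $j$ \emph{early} if $\sigma_j\le\sqrt\uu/k^2$. For early $j$, let $b_j$ be $\bar b_j$ rounded to $\lfloor p/2\rfloor$ bits, so that $b_j^2$ and its square root are computed exactly. The other $b_j$ are chosen during the induction. We use that a floating-point number $y$ is unchanged by the rounded addition of a term of modulus less than $\uu|y|/2$.

First, we describe the vectors. They have the form
\[
\bm q_j=\tilde{\bm q}_j+s_j\bm e_{j+2},\qquad \tilde{\bm q}_j=\bm t_j+\iota_j\bm e_j,
\]
where $\bm t_j$ is supported on indices less than $j$, and the term with $s_j$ is absent for $j\le2$ and $j>k-2$. The induction below keeps $\iota_j\in[0.9,1.1]$ and $\beta_j\le2$. For $j\ge3$ we have
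\begin{equation}\label{fwd}
s_j=\zeta\,\frac{b_jb_{j+1}}{b_2b_3b_4}\,\iota_j\,(1+\mathcal{O}(j\uu)).
\end{equation}
Indeed, \eqref{fwd} holds for $j=3$. If it holds up to $j$, then $|b_{j+1}s_j|$ and $|\beta_{j-1}s_{j-1}|$ are at most $\uu b_j\iota_j/4$, and both are absorbed. So entries $j+1$ and $j+3$ of $\bm w$ are the rounded values of $b_j\iota_j$ and $b_{j+2}s_j$, which gives \eqref{fwd} for $j+1$. The square of entry $j+3$ is added last in $\bm w^T\bm w$ and is also absorbed. Thus the $s_j$ influence neither $\tilde{\bm q}_{j+1}$ nor $\beta_j$. In particular, these two do not depend on the choice of $b_{j+1},b_{j+2},\dots$ in $(0,2]$. Direct evaluation gives $\tilde{\bm q}_j=\bm e_j$ and $\beta_j=b_j$ for $j\le5$, and $\tilde{\bm q}_6=\zeta\bm e_2+\bm e_6$.

Second, we derive a recurrence. Define $\bm f_j$ by
\[
B\tilde{\bm q}_j=\beta_{j-1}\tilde{\bm q}_{j-1}+\beta_j\tilde{\bm q}_{j+1}+\bm f_j,
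\]
so that $\bm f_j=\bm 0$ for $j\le4$ and $\bm f_5=-\zeta\bm e_2$. Let $\tilde{\bm c}_j\in\mathbb{R}^k$ have the entries $\tilde{\bm q}_i^T\tilde{\bm q}_j$ for $i<j$ and zeros elsewhere. The symmetry of $B$ gives
\begin{equation}\label{wave}
\beta_j\tilde{\bm c}_{j+1}=T_k\tilde{\bm c}_j-\beta_{j-1}\tilde{\bm c}_{j-1}+\bm\xi_j\quad(j\ge6),\qquad \tilde{\bm c}_5=\bm 0,\quad \tilde{\bm c}_6=\zeta\bm e_2 .
\end{equation}
Here $\bm\xi_j$ is supported on $i<j$. Its entries are $\bm f_i^T\tilde{\bm q}_j-\tilde{\bm q}_i^T\bm f_j$, with the additional term $\beta_{j-1}(\|\tilde{\bm q}_j\|^2-\|\tilde{\bm q}_{j-1}\|^2)$ at $i=j-1$. The product $T_k\tilde{\bm c}_j$ involves only $\beta_i$ with $i<j$. We compare $\tilde{\bm c}_j$ with $\bm c_j^\circ=\zeta\,\Pi_{j,5}(T^\circ)\bm e_2$. Since $\bm e_2=(\bm v_+-\bm v_-)/\sqrt2$ and $\Pi_{j,5}$ has the parity of $j$, Lemma \ref{layer}(iii) gives
\begin{equation}\label{ideal}
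\bm c_j^\circ=U^\circ\bm e_j+\mathcal{O}(m|\zeta|).
\end{equation}

Third, we carry out the induction. Let $j\ge6$, and suppose that $\|\tilde{\bm c}_i-\bm c_i^\circ\|\le\sigma_i$ for $5\le i\le j$ and $\beta_i=\bar b_i+\mathcal{O}(\sqrt\uu)$ for $i<j$. By \eqref{ideal}, $\|\tilde{\bm c}_i\|\le Ck\sigma_i$ and $\sum_{i\le j}\|\tilde{\bm c}_i\|^2\le Ca^2$. For small $c_1$, the Gram matrix of $\tilde{\bm q}_1,\dots,\tilde{\bm q}_j$ is therefore at least $I/2$. As $\tilde{\bm q}_1,\dots,\tilde{\bm q}_{i-1}$ span the first $i-1$ coordinates,
\[
\|\bm t_i\|\le2\|\tilde{\bm c}_i\|\le C\min\{k\sigma_i,\,c_1\},\qquad \iota_i^2=1-\|\bm t_i\|^2+\mathcal{O}(k\uu).
\]
Let $\bm w'$ be the part of the computed $\bm w$ of step $j$ on the indices less than $j$. It does not depend on $b_j$.

Suppose step $j$ is early. Inductively, $\iota_j=\iota_{j-1}=1$, $\beta_{j-1}=b_{j-1}$, and entry $j-2$ of $\bm t_j$ vanishes. Then entry $j-1$ of $\bm w$ is computed as $b_{j-1}-\beta_{j-1}=0$; for $j=6$ a term $\zeta^2$ is absorbed first. The other entries of $\bm w'$ involve only $\bm t_j$ and $\bm t_{j-1}$. So $\|\bm w'\|^2\le C\uu/k^2$ is absorbed by $b_j^2$. This gives $\beta_j=b_j$, $\iota_{j+1}=1$ and $\|\bm f_j\|\le C\uu(\|\bm t_j\|+\|\bm t_{j-1}\|)$. Moreover, $|\bm f_5^T\tilde{\bm q}_j|\le\uu\|\bm t_j\|$, and $\|\tilde{\bm q}_i\|^2-1=\|\bm t_i\|^2\le C\sqrt\uu\,\sigma_j$ for $i\le j$. So each entry of $\bm\xi_j$ is $\mathcal{O}(\sqrt\uu\,\sigma_j)$.

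Suppose step $j$ is not early. From $\beta_{j-1}\iota_j=b_{j-1}\iota_{j-1}(1+\mathcal{O}(\uu))$ we get
\[
b_{j-1}\iota_j-\beta_{j-1}\iota_{j-1}=\mathcal{O}(|\iota_j^2-\iota_{j-1}^2|+\uu).
\]
Hence $\|\bm w'\|\le Cc_1\le0.1$. For $j<k$, let $b_j$ be the floating-point number nearest to
\[
\sqrt{\bar b_j^2-\|\bm w'\|^2}\,\big/\,\iota_j .
\]
Then $b_j\in(0,2]$ and $\beta_j=\bar b_j+\mathcal{O}(k\uu)$. The standard rounding bounds give $\|\bm f_j\|\le C\uu$, so each entry of $\bm\xi_j$ is $\mathcal{O}(k\uu)=\mathcal{O}(k^3\sqrt\uu\,\sigma_j)$.

In both cases $\|\bm\xi_j\|\le\omega\sigma_j$. Replacing $T_k$ by $T^\circ$ and $\beta_i$ by $\bar b_i$ in \eqref{wave} leaves a forcing term of norm at most $Ck\omega\sigma_j$. By Lemma \ref{layer}(ii) and $\|T^\circ\|=2$, we obtain for $j<k$ that
\[
\|\tilde{\bm c}_{j+1}-\bm c_{j+1}^\circ\|\le\sum_{s=6}^j\|\Pi_{j+1,s}(T^\circ)\|\cdot Ck\omega\sigma_s\le Ck^3\omega\sigma_{j+1}\le Ck^{-4}\sigma_{j+1}.
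\]
This closes the induction. Since $\sum\sigma_j^2\le Ca^2$ and $|s_j|\le\uu$, it also gives $\|U-U^\circ\|\le Ck^{-4}$.

Finally, $\|\tilde{\bm c}_{k+1}\|\ge c$, because $\tilde{\bm q}_1,\dots,\tilde{\bm q}_k$ is a well-conditioned basis of $\mathbb{R}^k$. For $j=k$ the right side of \eqref{wave} has norm at most $|\zeta w_*|+Ck^{-4}$, by \eqref{ideal} and $z_k=0$. This bounds $\beta_k$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Take $A$ and $\bm g$ from Lemma \ref{run}. The singular values of the square matrix $Q_k$ lie in $[\frac12,2]$.

First, we choose the radius. Put $\la=2+\omega\psi_4$. The Schur complement of $\la I-J$ in $\la I-\bar T$ differs from $2I-K\succeq cm^{-2}I$ by at most $2\omega/\psi_4\le Ck^{-6}$. So $\la I-\bar T\succeq k^{-C}I$, and the same holds for $\la I-T_k=D(T_k+\la I)D$. Let $\bar{\bm h}=(\la I-T_k)^{-1}\bm e_1$ and $\D=\|\bar{\bm h}\|$. Then $\la_k=\la$ and $\bm h_k=-D\bar{\bm h}$. Block elimination and Lemma \ref{layer}(i) give
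\[
\bar{\bm h}=\bm y^*+y_3^*\bm\psi+\mathcal{O}(k^{-4}),\qquad \bm y^*=(2I-K)^{-1}\bm e_1 .
\]
As $2-x_*\asymp m^{-2}=\bar b_1$, we have
\[
\|\bm y^*\|\asymp1,\qquad y_3^*=\frac{\bar b_1\bar b_2}{2(4-x_*^2)}\asymp1,\qquad \bm v_+^T\bm y^*\asymp1,\qquad |\bm v_-^T\bm y^*|\le Cm^{-2}.
\]
In particular $\D\asymp1$.

Second, we compute $V=\|\bm x_k\|^2-\D^2$. Multiplying $(x_*I-J)\bm z=w_*\bm e_k$ by $\bm\psi$ and by $D\bm\psi$ gives
\[
|\bm z^T\bm\psi|=\frac{|w_*|\psi_k}{2-x_*},\qquad |(D\bm z)^T\bm\psi|=\frac{|w_*|\psi_k}{2+x_*}.
\]
By \eqref{id1}, $V=2\bar{\bm h}^TU^\circ\bar{\bm h}+\mathcal{O}(k^{-4})$. The term with $\bm v_+$ dominates, so
\[
|V|\asymp m^2|\zeta w_*|\psi_k\asymp a\sqrt\eta\asymp c_1\eta\asymp c_1\frac{\ln k}{p},
\]
and $V$ changes sign with $\zeta$. By \eqref{res} and the bound on $\beta_k$, the residual $\bm r_k=(A+\la_kI)\bm x_k+\bm g$ satisfies
\[
\|\bm r_k\|\le C(|\zeta w_*|\psi_k+k^{-4})\le C|V|/m^2 .
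\]
This proves \eqref{l1}.

Third, we consider multiples of $\bm x_k$. We have $-\bm g^T\bm x_k=\bar h_1+\mathcal{O}(\|U\|)$ and $\bar h_1\ge1/\la$. Thus $\bm x_k^T(A+\la I)\bm x_k=\bm r_k^T\bm x_k-\bm g^T\bm x_k\ge\frac14$. Theorem \ref{cure} below, whose proof does not use this section, shows $f(\bm x_{opt})\le\phi_k+k^{-4}$. Expanding $\La(s\bm x_k,\la)$ about $s=1$ and using \eqref{lag}, we get for feasible $s\bm x_k$ that
\[
f(s\bm x_k)-f(\bm x_{opt})\ge\frac{(s-1)^2}8-\frac{C|s-1||V|}{m^2}+\big(\D^2-s^2\|\bm x_k\|^2\big)-2k^{-4}.
\]
Let $c_2$ be a small absolute constant. If $|s-1|\ge c_2|V|$, the first two terms sum to at least $cV^2$ for $m\ge m_0$. If $|s-1|<c_2|V|$, the third term is $-V+\mathcal{O}(c_2|V|)$. It is nonnegative, so it is at least $|V|/2$. This proves \eqref{l2}.

Fourth, we locate $\alpha_n$. Let $2\le\la'\le3$, and split $\bm y=\bm y_K+\bm y_J$ according to $K\oplus J$. By Lemmas \ref{ident} and \ref{run}, the vector $\bm x=Q_kD\bm y$ satisfies
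\begin{equation}\label{form}
\begin{split}
\bm x^T(A+\la'I)\bm x={}&\bm y_J^T(\la'I-J)\bm y_J+\bm y_K^T(\la'I-K)(\bm y_K+2U^\circ\bm y_J)\\
&+\mathcal{O}(k^{-4})\|\bm y\|^2 .
\end{split}
\end{equation}
The choice $\la'=2$, $\bm y=\bm\psi$ gives $\alpha_n\le-2+Ck^{-4}$. Now take $\la'=2+L^{-2}$. The second term in \eqref{form} is at least
\[
-(U^\circ\bm y_J)^T(\la'I-K)U^\circ\bm y_J=-\frac{\zeta^2}2\Big((\la'-x_*)(\bm z^T\bm y_J)^2+(\la'+x_*)((D\bm z)^T\bm y_J)^2\Big).
\]
From $(\la'I-J)\bm z=(\la'-x_*)\bm z+w_*\bm e_k$ and $z_k=0$ we obtain
\[
(\la'-x_*)\,\bm z^T(\la'I-J)^{-1}\bm z=\|\bm z\|^2+\frac{w_*^2\,\bm e_k^T(\la'I-J)^{-1}\bm e_k}{\la'-x_*}\le\frac{C}{\zeta^2}\Big(a^2+\frac{a^2}\eta\Big).
\]
The same holds for $D\bm z$ with $x_*$ replaced by $-x_*$. By the Cauchy--Schwarz inequality and \eqref{a}, the second term in \eqref{form} is thus at least $-Cc_1^2$ times the first. Hence $\alpha_n\ge-\la'-Ck^{-4}$, and altogether
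\begin{equation}\label{edge}
|\alpha_n+2|\le2L^{-2}.
\end{equation}

Finally, we prove \eqref{l0}. Let $\bm y=DQ_k^T\bm u_n$, so that $\|\bm y\|\ge\frac12$ and $y_1=\bm u_n^T\bm g$. By \eqref{rel}, the first $k-1$ rows of $\bar T\bm y=|\alpha_n|\bm y$ hold up to $\mathcal{O}(\sqrt\uu)$. Rows $1$ to $4$ give $|y_j|\le k^C(|y_1|+\sqrt\uu)$ for $j\le5$. Write $y_{r+4}=\sqrt{M_r}v_r$ and $i_r=\Gamma_r(v_{r+1}-v_r)$. The remaining rows read
\[
i_r-i_{r-1}=(|\alpha_n|-2)M_rv_r+\mathcal{O}(\sqrt{M_r\uu}),\qquad 1\le r<Nm .
\]
The sequence $\hat\Gamma_r=(1+\eta)^{\lfloor r/(2m)\rfloor}$ is nondecreasing and comparable to $\Gamma_r$ and $M_r$. By \eqref{edge}, the numbers $\Phi_r=|v_r|+L|i_{r-1}|/\hat\Gamma_{r-1}$ therefore satisfy
\[
\Phi_{r+1}\le(1+C/L)\Phi_r+Ck\sqrt\uu .
\]
Since $(1+C/L)^k\le e^{C\eta N}\le k^C$, we conclude that $\frac12\le k^C(|y_1|+\sqrt\uu)$. With \eqref{mu}, this gives \eqref{l0}. \qed

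\begin{remark}
For these problems $\ell\asymp\ln k$ and $P\asymp p$, so \eqref{l1} and \eqref{l2} match \eqref{u1} and \eqref{u3}. Up to a constant factor, $k$ can take any value with $C\ln k\le p\le ck$. The right side of \eqref{cd} is $\mathcal{O}(k^{-2}\ln^2k)$ here, so \eqref{cd} fails by a factor of order $(k/p)^2$, however the step is rescaled. Taking $m\asymp2^{c'p}$ with an arbitrarily small fixed $c'>0$ bounds both errors below by constants. At the same time the residual tends to zero as $p\to\infty$, so the usual stopping test does not detect the failure.
\end{remark}

\section{A corrected GLTR method}
By \eqref{norm}, the function
\[
\mathcal{N}_k(\la)=\|\bm h_k(\la)\|^2+2\rho_k(\la)\,\bm c_{k+1}^T(T_k+\la I)^{-1}\bm h_k(\la)
\]
approximates $\|\bm x_k(\la)\|^2$. Once $\bm c_{k+1}=Q_k^T\bm q_{k+1}$ is known, each evaluation costs $\mathcal{O}(k)$ operations. We use it in place of $\|\bm h_k(\la)\|^2$ in the secular equation. Let $\xi=C_2\nu\sqrt{k\e}$ with a sufficiently large absolute constant $C_2$, and let $\la_-=\max\{0,\xi-\theta_k\}$. The \emph{corrected step} $\hat{\bm x}_k$ is defined as follows.

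\smallskip
\noindent{\bf Case 1.} If $\mathcal{N}_k(\la_-)>\D^2$, find $\la>\la_-$ with $\mathcal{N}_k(\la)=\D^2$. Let $\hat{\bm x}_k$ be a point of norm $\D$ nearest to $\bm x_k(\la)$.

\smallskip
\noindent{\bf Case 2.} Otherwise put $\la=\la_-$, and let $\bm x^0$ be the feasible point nearest to $\bm x_k(\la)$. Let $\hat{\bm x}_k$ minimize $f$ over the feasible points $\bm x^0+s\bm p_k$, where $\bm p_k$ is the vector of Lemma \ref{curv}.

\smallskip
The second case follows the hard-case step of Mor\'e and Sorensen \cite{MS}.

\begin{theorem}\label{cure}
For every TRS, in the easy or the hard case, the corrected step satisfies
\[
\|\hat{\bm x}_k\|\le\D\quad\text{and}\quad f(\hat{\bm x}_k)\le\phi_k+C\nu\D^2\sqrt{k\e}.
\]
\end{theorem}
\begin{proof}
Let $\nu=\D=1$. For $\la\ge C\sqrt k$ we have $\mathcal{N}_k(\la)<1$. So the root in Case 1 exists, and $\la\le C\sqrt k$ in both cases. Write $\bm h=\bm h_k(\la)$ and $\bm x=\bm x_k(\la)$, and put $\bm x^0=\hat{\bm x}_k$ in Case 1.

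If $\bm x^0\ne\bm x$, then $\|\bm x^0\|=1$, $\bm x=\|\bm x\|\bm x^0$ and $|\|\bm x\|^2-1|\le|\|\bm x\|^2-\mathcal{N}_k(\la)|$. Passing from $\bm x$ to $\bm x^0$ changes $\La(\cdot,\la)$ by at most $C(1+\la)|\|\bm x\|^2-1|$. Since $T_k+\la I\succeq\xi I$, equations \eqref{lag} and \eqref{norm} give
\[
\La(\bm x^0,\la)\le d_k(\la)+Ck\e\big(\sqrt k+1/\xi\big)\|\bm h\|^2\le d_k(\la)+\tfrac\xi4\|\bm h\|^2
\]
for large $C_2$. Although $\|\bm h\|$ may be large, the last term is compensated by the growth of $d_k$. Indeed, $(T_k+(\la+\xi)I)^{-1}\succeq\frac12(T_k+\la I)^{-1}$, and so
\[
d_k(\la+\xi)-d_k(\la)=\tfrac\xi2\big(\bm h^T\bm h_k(\la+\xi)-1\big)\ge\tfrac\xi4\|\bm h\|^2-\tfrac\xi2 .
\]
As $d_k(\la+\xi)\le\phi_k$, we obtain $\La(\bm x^0,\la)\le\phi_k+\xi/2$.

In Case 1, and in Case 2 with $\la=0$, we have $f(\bm x^0)=\La(\bm x^0,\la)$, and the claim follows. Otherwise $\la=\xi-\theta_k$, and Lemma \ref{curv} gives $\bm p_k^T(A+\la I)\bm p_k\le(\xi+Ck^2\e)\|\bm p_k\|^2$. The line $\bm x^0+s\bm p_k$ meets the unit sphere at some $s\le0$ and some $s\ge0$. At one of these points the term of $\La(\bm x^0+s\bm p_k,\la)$ that is linear in $s$ is nonpositive. There $f=\La$ and $\|s\bm p_k\|\le2$. Hence $f(\hat{\bm x}_k)\le\phi_k+C(\xi+k^2\e)$, and $k^2\e\le\sqrt{k\e}$.
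\end{proof}

Together with \eqref{u2}, this gives the rate that plain GLTR loses.

\begin{corollary}\label{rate}
Under the hypotheses of Theorem \ref{upper},
\[
f(\hat{\bm x}_k)-f(\bm x_{opt})\le C\nu\D^2\ell^2/k^2 .
\]
\end{corollary}

\begin{remark}
Suppose $n$ and $\hat\kappa$ are bounded by a sufficiently large power of $k$. To guarantee the accuracy $\mathcal{O}(k^{-2}\ln^2k)$ after $k$ steps, rescaled GLTR needs on the order of $k$ bits, whereas the corrected method needs $\mathcal{O}(\ln k)$ bits. If $Q_k$ is stored, the correction adds $\mathcal{O}(nk)$ vector work and one product with $A$. If $Q_k$ is regenerated, three passes of \eqref{lan} with $\mathcal{O}(n+k)$ memory suffice: one for $T_k$ and $\bm q_{k+1}$, one for $\bm c_{k+1}$, and one for $\bm x_k(\la)$ and $\bm p_k$.
\end{remark}

\begin{remark}
The hard case is covered by the random perturbation of \cite{CD}. For $0<\delta<\frac12$, add to $\bm g$ a uniformly distributed vector of norm $\delta\nu\D$. This changes $f$ by at most $\delta\nu\D^2$ on the feasible set. By \eqref{mu}, it makes $\hat\kappa\le C\sqrt n/\delta^2$ with probability at least $1-\delta$. Corollary \ref{rate} then gives the error $\mathcal{O}(\delta\nu\D^2)$ after $\mathcal{O}(\delta^{-1/2}\ln(n/\delta))$ Lanczos steps with $\mathcal{O}(\ln(n/\delta))$ bits.
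\end{remark}

\section{Conclusion}
Without reorthogonalization, the worst-case sublinear accuracy of GLTR is governed by the smaller of the number of steps and the number of bits. The reduced optimal value stays reliable, but the norm of the step does not, and rescaling cannot compensate for it. The error in the norm is determined by the single vector $Q_k^T\bm q_{k+1}$, which leads to a cheap correction.

Our lower bound is asymptotic in the precision and concerns the three-term recurrence \eqref{lan}. Its constants have not been optimized, and we have not run numerical experiments. It remains to find how often the effect arises in double precision, and to extend the analysis to implementations based on conjugate gradient recurrences and to cubic regularization.

\end{document}
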